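# The Cost of Boundary Stabilization and Observation of a Multi-dimensional Unstable Heat Equation with an Arbitrary Control Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $w_t=\Delta w+\mu w$ on a bounded $C^2$ domain in $\mathbb R^n$, $n\ge2$, with Neumann control and temperature measurement on an arbitrary measurable boundary set and the Dirichlet condition elsewhere. Let $\kappa$ be the best constant in the squared trace inequality for $H^1$ functions that vanish on the Dirichlet part. The unstable system is stabilizable if and only if $\kappa>0$. Some Cantor sets of positive measure satisfy this condition and others do not. For large $\mu$, the worst-case least $L^2$ norm of a stabilizing control lies between $\kappa^{-1}e^{c\sqrt\mu}$ and $(C/\kappa)^{C\sqrt\mu}$, with constants depending only on the domain. Up to the constants, the first bound is attained on every domain and the second on balls of dimension at least three. For fixed $\mu$ above the first Dirichlet eigenvalue and outside the Dirichlet spectrum, we determine this cost up to a factor $1+O(\kappa)$. For a window of radius $\varepsilon\to0$ around a smooth boundary point, its exact order is $\varepsilon^{-(n+1)/2-d}$, where $d$ is the largest vanishing order there of the normal derivative of an unstable Dirichlet eigenfunction.

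## 1. Introduction

A heat equation with a source term has finitely many unstable modes. Spectral truncation stabilizes it once each of these modes is visible from the control boundary [20]. Feng, Lang and Liu [10] combined truncation with actuator and sensor dynamics, assuming that the unstable eigenvalues are simple. Meng and Feng [17] removed that assumption. Their design rests on one geometric fact [17, Lemma 7.1]: the boundary traces of a basis of any eigenspace have an invertible Gram matrix. Later multi-dimensional output feedback designs appear in [14, 15], and feedback laws with quantitative bounds in [21]. In these works the control region is fixed.

Rough control regions have been studied by other methods. Under the Dirichlet condition on the whole boundary, the heat equation is observable from boundary sets of positive measure. See [2] for locally analytic boundaries and the recent paper [7] for $W^{2,\infty}$ boundaries; related elliptic estimates are in [4, 5, 16]. Mixed conditions with a smooth interface are treated in [8]. In the model of [17], however, the control set is also the set that carries the Neumann condition, so changing it changes the operator. We determine how far this set can be reduced and what the reduction costs.

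Throughout, $\Omega$ is a bounded connected open subset of $\mathbb R^n$, $n\ge2$, whose boundary $\Gamma$ is of class $C^2$, with outer normal $\nu$. Let $\Gamma_1\subset\Gamma$ be any measurable set and $\Gamma_0=\Gamma\setminus\Gamma_1$. For $\mu>0$ the system is
$$
\begin{cases}
w_t=\Delta w+\mu w&\text{in }\Omega\times(0,\infty),\\
w=0&\text{on }\Gamma_0\times(0,\infty),\\
\partial_\nu w=u,\quad y=w&\text{on }\Gamma_1\times(0,\infty).
\end{cases}\tag{1.1}
$$
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\Gamma$ for the norms of the real spaces $L^2(\Omega)$, $H^1(\Omega)$ and $L^2(\Gamma)$. Functions on $\Gamma_1$ are extended by zero. Put
$$V=\{f\in H^1(\Omega): f=0\text{ a.e. on }\Gamma_0\},$$
and define $\tilde A:V\to V'$ and $B:L^2(\Gamma_1)\to V'$ by
$$\langle\tilde Af,g\rangle=-\int_\Omega\nabla f\cdot\nabla g,\qquad \langle Bu,g\rangle=\int_{\Gamma_1}ug .$$
As in [17], system (1.1) means
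$$w_t=(\tilde A+\mu)w+Bu,\qquad y=B^*w=w|_{\Gamma_1}.$$
The part $A$ of $\tilde A$ in $L^2(\Omega)$ is self-adjoint with compact resolvent. Its domain need not lie in $H^2(\Omega)$. Let $A_D$ be the Dirichlet Laplacian, with domain $H^2(\Omega)\cap H_0^1(\Omega)$. We fix orthonormal eigenbases, with the eigenvalues in increasing order:
$$-A\phi_j=\lambda_j\phi_j,\qquad -A_D\varphi_k=\sigma_k\varphi_k .$$

The size of $\Gamma_1$ is measured by
$$\kappa=\sup_{0\ne f\in V}\frac{\|f\|_\Gamma^2}{\|f\|_1^2}=\|B\|^2 .\tag{1.2}$$
With $\mathcal U=L^2(0,\infty;L^2(\Gamma_1))$ and $\inf\emptyset=\infty$, the cost of stabilization is
$$\mathcal E=\sup_{\|w(0)\|\le1}\ \inf\{\|u\|_{\mathcal U}:\ \|w(t)\|\to0\text{ as }t\to\infty\}.\tag{1.3}$$
A lower bound for $\mathcal E$ applies to every controller, including nonlinear and time-varying ones. We obtain three results.

(i) If $\mu\ge\lambda_1$, then (1.1) is stabilizable exactly when $\kappa>0$. Positive measure of $\Gamma_1$ is not sufficient, and an interior point is not necessary.

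(ii) For $\mu\ge\mu_0(\Omega)$ and every $\Gamma_1$ with $\kappa>0$,
$$\kappa^{-1}e^{c\sqrt\mu}\le\mathcal E\le(C/\kappa)^{C\sqrt\mu}.\tag{1.4}$$
Up to the constants, perforated control sets attain the left side, and small caps on a ball with $n\ge3$ attain the right side.

(iii) For fixed $\mu>\sigma_1$ outside $\{\sigma_k\}$, a formula involving the unstable Dirichlet modes gives $\mathcal E$ with relative error $O(\kappa)$, uniformly in $\Gamma_1$. It yields the exact blow-up rate for a window shrinking to a smooth boundary point.

Section 2 prepares the lower bounds, and Section 3 proves them together with (iii). Section 4 establishes the observability estimate used in Section 5 to design the controller and the observer. Examples are in Section 6 and conclusions in Section 7. Two auxiliary lemmas are left to the Appendix.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega$, never on $\Gamma_1$. In particular $\kappa\le C$. Constants $C_\mu$ may also depend on $\mu$. We write $\Gamma(x,r)=\{x'\in\Gamma:|x'-x|<r\}$. We fix $r_0\le1/4$ so small that Lemma 8.1 applies and $|\Gamma(x,r)|\asymp r^{n-1}$ for $x\in\Gamma$ and $r\le r_0$.

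## 2. Preliminaries for the lower bounds

The mixed Neumann-to-Dirichlet map is $S=B^*(1-\tilde A)^{-1}B$. It is nonnegative and self-adjoint on $L^2(\Gamma_1)$, and
$$\langle Sg,g\rangle_\Gamma=\sup_{0\ne f\in V}\frac{\langle g,f\rangle_\Gamma^2}{\|f\|_1^2},\qquad\|S\|=\kappa .\tag{2.1}$$
When $S$ or $B$ is applied to a function on $\Gamma$, that function is first restricted to $\Gamma_1$.

**Lemma 2.1.** *For $f\in D(A)$ let $Tf=(1-A_D)^{-1}(1-A)f$. Then*
$$B^*f=-S\partial_\nu Tf,\qquad\|f\|_\Gamma\le C\kappa\|(1-A)f\|.\tag{2.2}$$
*Moreover,*
$$\|(1-A)^{-1}-(1-A_D)^{-1}\|\le C\kappa .\tag{2.3}$$

*Proof.* Put $F=(1-A)f$ and $Y=f-Tf\in V$. Green's formula gives $\langle Y,g\rangle_1=-\langle\partial_\nu Tf,g\rangle_\Gamma$ for all $g\in V$. Thus $Y=-(1-\tilde A)^{-1}B\partial_\nu Tf$. The functions $Y$ and $f$ have the same trace, and $\|\partial_\nu Tf\|_\Gamma\le C\|F\|$ by $H^2$ regularity for the Dirichlet problem. This proves (2.2).

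Since $\langle Y,Tf\rangle_1=0$, Green's formula also gives
$$\langle Y,F\rangle=-\langle Y,\partial_\nu Tf\rangle_\Gamma=\langle S\partial_\nu Tf,\partial_\nu Tf\rangle_\Gamma\in[0,C\kappa\|F\|^2].$$
The left side is the quadratic form of the self-adjoint operator in (2.3). ∎

Let $X_+=\operatorname{span}\{\phi_j:\lambda_j<\mu\}$. When $X_+\neq\{0\}$, define
$$y_\psi(t)=B^*e^{-t(A+\mu)}\psi\quad(\psi\in X_+),\qquad\gamma=\min_{\psi\in X_+,\ \|\psi\|=1}\|y_\psi\|_{\mathcal U}.$$

**Lemma 2.2.** *We have $\mathcal E\ge1/\gamma$, with equality if $\mu\notin\{\lambda_j\}$.*

*Proof.* The derivative of $\langle w(t),e^{-t(A+\mu)}\psi\rangle$ is $\langle u(t),y_\psi(t)\rangle_\Gamma$. Hence $w(t)\to0$ implies
$$\langle w(0),\psi\rangle=-\langle u,y_\psi\rangle_{\mathcal U}\qquad\text{for all }\psi\in X_+.\tag{2.4}$$
Taking both $w(0)$ and $\psi$ to be a minimizer gives $\mathcal E\ge1/\gamma$.

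Conversely, if $\gamma>0$, then (2.4) has a solution with $\|u\|_{\mathcal U}\le\|w(0)\|/\gamma$. For this control and $\lambda_j<\mu$,
$$\langle w(t),\phi_j\rangle=-\int_t^\infty e^{-(\mu-\lambda_j)(s-t)}\langle u(s),\phi_j\rangle_\Gamma\,ds\to0 .$$
If $\mu\notin\{\lambda_j\}$, there is $a>0$ such that $\|\nabla f\|^2-\mu\|f\|^2\ge a\|f\|_1^2$ for $f\in V\cap X_+^\perp$. The component $w^\perp$ of $w$ in $X_+^\perp$ therefore satisfies
$$\frac d{dt}\|w^\perp\|^2+a\|w^\perp\|^2\le\frac\kappa a\|u\|_\Gamma^2,$$
so it tends to zero as well. ∎

**Remark 2.1.** The number $\gamma$ also limits every observer. Let $\hat w(t)$ be any function of the past of $u$ and of a noisy output $y+\mathfrak n$. Suppose that
$$\|w(t)-\hat w(t)\|\le M\|w(0)\|+\mathcal G\|\mathfrak n\|_{\mathcal U}$$
for all $t$ and all data. Zero input and zero measurement then force $\hat w=0$. Take $u=0$, $w(t)=e^{(t-t_0)(A+\mu)}\psi$ with a minimizer $\psi$, and $\mathfrak n=-y\mathbf 1_{(0,t_0)}$. At time $t_0$ we get $1\le M\|w(0)\|+\mathcal G\gamma$. Letting $t_0\to\infty$ gives $\mathcal G\ge1/\gamma$. So the lower bounds of Section 3 hold for the noise gain $\mathcal G$ too.

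**Lemma 2.3.** *For $f\in H^1(\Omega)$ and $r>0$,*
$$\int_\Gamma\int_{\Gamma(x,r)}|f(x)-f(x')|^2\,dx'dx\le Cr^n\|f\|_1^2.\tag{2.5}$$
*If $|\Gamma_0\cap\Gamma(x,r)|\ge\theta r^{n-1}$ for all $x\in\Gamma$, then $\kappa\le Cr/\theta$.*

*Proof.* The left side of (2.5) is at most $r^n\iint|f(x)-f(x')|^2|x-x'|^{-n}$, so (2.5) follows from the $H^{1/2}$ trace theorem. For the second claim, take $f\in V$ and restrict the inner integral to $\Gamma_0$. ∎

## 3. Lower bounds

The first bound holds for every control set. Its proof uses a state concentrated away from the boundary, a familiar device for the cost of null controls [18]. Lemma 2.1 supplies the factor $\kappa$.

**Theorem 3.1.** *There are $c>0$ and $\mu_0\ge1$, depending only on $\Omega$, such that $\gamma\le\kappa e^{-c\sqrt\mu}$ for every $\Gamma_1$ and every $\mu\ge\mu_0$. Consequently $\mathcal E\ge\kappa^{-1}e^{c\sqrt\mu}$.*

*Proof.* Fix $\psi_0\in C_c^\infty(\Omega)$ with $\|\psi_0\|=1$ and support $K$. Put
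$$b=\tfrac12\operatorname{dist}(K,\Gamma),\qquad\rho=\min\{b,\operatorname{dist}(\cdot,K)\},\qquad\tau=\frac b{2\sqrt\mu},$$
and $O=\{x\in\Omega:\operatorname{dist}(x,K)>b\}$. Let $z(t)=e^{tA}\psi_0$ and $f=e^{\sqrt\mu\rho}z$. Testing the equation for $z$ with $e^{2\sqrt\mu\rho}z\in V$ gives the Davies–Gaffney inequality
$$\tfrac12\tfrac d{dt}\|f\|^2+\|\nabla f\|^2\le\mu\|f\|^2 .$$
Hence $\int_0^\tau\|f\|_1^2dt\le Ce^{2\mu\tau}$. On $O$ the weight $e^{\sqrt\mu\rho}$ equals $e^{2\mu\tau}$, so
$$\int_0^\tau\|z\|_{H^1(O)}^2dt\le Ce^{-2\mu\tau}.$$
The same estimate holds for $Az=e^{tA}\Delta\psi_0$.

Let $\eta$ be smooth, equal to one near $\Gamma$, and zero on $\Omega\setminus O$. Then $\eta z\in D(A)$, with $A(\eta z)=\eta Az+2\nabla\eta\cdot\nabla z+z\Delta\eta$. Applying (2.2) to $\eta z$ gives
$$\int_0^\tau\|z\|_\Gamma^2dt\le C\kappa^2e^{-2\mu\tau}.$$

Let $P$ be the projection onto the modes with $\lambda_j\le\mu/2$. For $t\ge\tau/2$ we have $\|(1-A)(1-P)z(t)\|\le Ce^{-\mu\tau/4}$. A second use of (2.2) yields
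$$\int_{\tau/2}^\tau\|Pz\|_\Gamma^2dt\le C\kappa^2e^{-\mu\tau/2}.\tag{3.1}$$
Set $\psi=Pz(\tau)\in X_+$. For large $\mu$,
$$\|\psi-\psi_0\|\le\tau\|\Delta\psi_0\|+e^{-\mu\tau/2}\le\tfrac12 .$$
For $t\le\tau/2$ we have $y_\psi(t)=e^{-\mu t}B^*Pz(\tau-t)$, which is controlled by (3.1). For $t\ge\tau/2$, (2.2) gives $\|y_\psi(t)\|_\Gamma\le C\kappa\mu e^{-\mu t/2}$. Therefore
$$\gamma\le2\|y_\psi\|_{\mathcal U}\le C\kappa\sqrt\mu\,e^{-b\sqrt\mu/8},$$
and the claim follows after increasing $\mu_0$. ∎

We next fix $\mu$ and let $\kappa$ be small. Define $X_D=\operatorname{span}\{\varphi_k:\sigma_k<\mu\}$ and
$$\gamma_D=\min_{\varphi\in X_D,\ \|\varphi\|=1}\big\|S\partial_\nu e^{-t(A_D+\mu)}\varphi\big\|_{\mathcal U}.$$
Here $\Gamma_1$ enters only through $S$. Since $\gamma$ can be as small as a high power of $\kappa$, an additive perturbation estimate would not determine it. The next theorem controls the relative error.

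**Theorem 3.2.** *Let $\mu>\sigma_1$ and $\mu\notin\{\sigma_k\}$. There is $\kappa_\mu>0$, depending only on $\Omega$ and $\mu$, such that every $\Gamma_1$ with $0<\kappa\le\kappa_\mu$ satisfies*
$$\mathcal E=1/\gamma,\qquad|\gamma_D-\gamma|\le C_\mu\kappa\,\gamma .\tag{3.2}$$
*In particular, with constants depending only on $\Omega$ and $\mu$,*
$$\mathcal E^{-1}\asymp\min\{\|S\partial_\nu\varphi\|_\Gamma:\ \|\varphi\|=1,\ -A_D\varphi=\sigma\varphi\text{ for some }\sigma<\mu\}.\tag{3.3}$$

*Proof.* Let $\Pi_+$ and $\Pi_D$ be the orthogonal projections onto $X_+$ and $X_D$. Apply the Riesz projection formula to the two operators in (2.3), on the circle with diameter $[(1+\mu)^{-1},2]$. For small $\kappa$ this shows that $\mu\notin\{\lambda_j\}$ and $\|\Pi_+-\Pi_D\|\le C_\mu\kappa<1$. Hence $\dim X_+=\dim X_D$, and $\mathcal E=1/\gamma$ by Lemma 2.2. By (2.3), the map $J=\Pi_DT:X_+\to X_D$ satisfies
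$$\|J\psi-\psi\|\le C_\mu\kappa\|\psi\|,\tag{3.4}$$
so it is bijective for small $\kappa$.

Fix $\psi\in X_+$ and put $F(t)=(1-A)e^{-t(A+\mu)}\psi$. Then $B^*F=(1+\mu)y_\psi+y_\psi'$, and Lemma 8.2(a) gives
$$\|B^*F\|_{\mathcal U}\le C_\mu\|y_\psi\|_{\mathcal U}.$$
Let $F_k=\langle F,\varphi_k\rangle$ and $q_k=\langle F,\partial_\nu\varphi_k\rangle_\Gamma$. Green's formula and the boundedness of $\partial_\nu(1-A_D)^{-1}:L^2(\Omega)\to L^2(\Gamma)$ give, respectively,
$$F_k'=(\sigma_k-\mu)F_k+q_k,\qquad\sum_k\frac{q_k^2}{(1+\sigma_k)^2}\le C\|F\|_\Gamma^2 .$$
Integrate the differential equation from $0$ when $\sigma_k<\mu$, and from $\infty$ when $\sigma_k>\mu$. The latter is allowed because $F_k$ is bounded. By Young's inequality, the remainder $R(t)=F(t)-e^{-t(A_D+\mu)}\Pi_DF(0)$ satisfies
$$\int_0^\infty\|R\|^2dt\le\sum_k\frac{\|q_k\|_{L^2(0,\infty)}^2}{(\sigma_k-\mu)^2}\le C_\mu\|y_\psi\|_{\mathcal U}^2 .$$
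Now (2.2) reads
$$y_\psi=-S\partial_\nu(1-A_D)^{-1}F=-S\partial_\nu e^{-t(A_D+\mu)}J\psi-S\partial_\nu(1-A_D)^{-1}R .$$
The last term has norm at most $C_\mu\kappa\|y_\psi\|_{\mathcal U}$ in $\mathcal U$. Together with (3.4), this proves (3.2).

Finally, split $\varphi\in X_D$ into its components $\varphi^\sigma$ in the distinct eigenspaces. The functions $e^{-(\mu-\sigma)t}$ have a positive definite Gram matrix that does not depend on $\Gamma_1$. Hence
$$\|S\partial_\nu e^{-t(A_D+\mu)}\varphi\|_{\mathcal U}^2\asymp\sum_\sigma\|S\partial_\nu\varphi^\sigma\|_\Gamma^2,$$
which gives (3.3). ∎

**Theorem 3.3.** *Let $\mu>\sigma_1$ and $\mu\notin\{\sigma_k\}$, and let $\Gamma$ be $C^\infty$ near $x_0\in\Gamma$. Let $d$ be the largest order of vanishing at $x_0$ of $\partial_\nu\varphi$, taken over all Dirichlet eigenfunctions $\varphi$ with eigenvalue below $\mu$. Then $d<\infty$. For $\Gamma_1=\{x\in\Gamma:|x-x_0|\le\varepsilon\}$ and all sufficiently small $\varepsilon$,*
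$$\kappa\asymp\varepsilon,\qquad\mathcal E\asymp\varepsilon^{-\frac{n+1}2-d},\tag{3.5}$$
*with constants independent of $\varepsilon$. If a Dirichlet eigenvalue below $\mu$ has multiplicity $m$, then $\binom{d+n-1}{n-1}\ge m$.*

*Proof.* In this proof constants may depend on $\mu$ and $x_0$. Let $\varphi$ be a normalized Dirichlet eigenfunction with eigenvalue $\sigma<\mu$, and put $g=\partial_\nu\varphi$. Lemma 8.1, applied to a fixed multiple of $\varphi(x)\cosh(\sqrt\sigma s)$, gives $\sup_{\Gamma(x_0,r)}|g|\ge r^C$ for $r\le r_0$. So $d<\infty$.

Take smooth coordinates $(\xi',\xi_n)$ centred at $x_0$ in which $\Omega$ is $\{\xi_n>0\}$. Fix a smooth $\eta\ge0$ with $\eta(0)>0$ and with support so small that $\eta(\xi/\varepsilon)\in V$. This test function gives $\kappa\ge c\varepsilon$. Lemma 2.3 with $r=C\varepsilon$ gives $\kappa\le C\varepsilon$.

If $g$ vanishes to order $d$, then
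$$\|Sg\|_\Gamma\le\kappa\|g\|_{L^2(\Gamma_1)}\le C\varepsilon^{(n+1)/2+d}.$$

For the reverse bound let $\varphi$ be arbitrary, and let $p(\xi')$ be the Taylor polynomial of $g$ of degree $d$. By the definition of $d$, the linear map $\varphi\mapsto p$ is injective on each unstable eigenspace. Counting dimensions proves the last assertion of the theorem. Injectivity also gives, uniformly in the normalized $\varphi$,
$$a:=\sup_{|\xi'|\le\varepsilon}|p|\ge c\varepsilon^d,\qquad|g-p|\le C\varepsilon^{d+1}\le C\varepsilon a\quad\text{on }\Gamma_1 .$$
Put $f=\eta(\xi/\varepsilon)p(\xi')\in V$. Rescaling and the equivalence of norms on polynomials of degree at most $d$ give, for small $\varepsilon$,
$$\langle g,f\rangle_\Gamma\ge c\varepsilon^{n-1}a^2,\qquad\|f\|_1^2\le C\varepsilon^{n-2}a^2,\qquad\|g\|_{L^2(\Gamma_1)}\le C\varepsilon^{(n-1)/2}a .$$
By (2.1),
$$\|Sg\|_\Gamma\ge\frac{\langle g,f\rangle_\Gamma^2}{\|f\|_1^2\,\|g\|_{L^2(\Gamma_1)}}\ge c\varepsilon^{(n+1)/2}a\ge c\varepsilon^{(n+1)/2+d}.$$
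Now (3.3) gives (3.5). ∎

**Remark 3.1.** By [17], multiple eigenvalues do not obstruct stabilization. Theorem 3.3 shows that multiplicity in the limiting Dirichlet problem nevertheless has a price that no design avoids. In the plane, an unstable Dirichlet eigenvalue of multiplicity $m$ forces $\mathcal E\ge c\varepsilon^{-m-1/2}$ as $\varepsilon\to0$, at whichever smooth point the window is placed. Vanishing orders are known to govern the eigenvalue shifts caused by a small Neumann window [9, 11]. We know of no earlier counterpart of (3.2) or (3.5) for the control cost.

## 4. Preliminaries for feedback and observer design

This section proves a quantitative form of the Gram matrix lemma of [17]. The following condition takes the place of an interior point of $\Gamma_1$.

**Assumption 4.1.** *There are $r\in(0,r_0]$, $\theta\in(0,1]$, $x_0\in\Gamma$ and a nonnegative $h\in V$ such that*
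$$\kappa\|h\|_1^2\le\theta^{-1},\qquad|G|\ge\theta r^{n-1},\quad\text{where }G=\{x\in\Gamma(x_0,r):h(x)\ge1\}.$$

The assumption implies $\kappa>0$. Whenever it is in force, constants may also depend on $\theta$.

**Lemma 4.1.** *If $\kappa>0$, then Assumption 4.1 holds with $r=c\kappa$, where $c$ and $\theta$ depend only on $\Omega$.*

*Proof.* Choose $f\in V$ with $\|f\|_1=1$ and $\|f\|_\Gamma^2\ge\kappa/2$. Replacing $f$ by $|f|$, we may assume $f\ge0$. Let $D(x)$ be the mean of $|f(x)-f(\cdot)|^2$ over $\Gamma(x,r)$. By (2.5), $\int_\Gamma D\le Cr$. For $r=c\kappa$ with $c$ small, it follows that $\int_\Gamma(f^2-8D)\ge\kappa/4$. Hence some $x_0$ satisfies
$$f(x_0)^2\ge8D(x_0)+\frac\kappa{4|\Gamma|}.$$
By Chebyshev's inequality, $f\ge f(x_0)/2$ on at least half of $\Gamma(x_0,r)$. The function $h=2f/f(x_0)$ satisfies $\kappa\|h\|_1^2\le16|\Gamma|$ and has the required properties. ∎

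We use the harmonic extension of Lebeau and Robbiano [13]. Because the output is the entire Dirichlet trace, the extension can be compared with the solution of a pure Dirichlet problem. No regularity at the interface of $\Gamma_0$ and $\Gamma_1$ is then needed.

**Lemma 4.2.** *Let Assumption 4.1 hold, let $\Lambda\ge1$, and let $\psi=\sum_{\lambda_j\le\Lambda^2}a_j\phi_j$ have norm one. Then $U(x,s)=\sum a_j\cosh(\sqrt{\lambda_j}\,s)\phi_j(x)$ satisfies*
$$\max_{|s|\le4}\|U(\cdot,s)\|_\Gamma\ge\kappa r^{C\Lambda}.\tag{4.1}$$

*Proof.* Write $\mathcal Q=\Omega\times\mathbb R$ and $\Sigma=\Gamma\times\mathbb R$. In this proof $\nabla$ and $\Delta$ act in $(x,s)$. Fix $\chi\in C_c^\infty(-4,4)$ with $0\le\chi\le1$ and $\chi=1$ on $[-3,3]$. Set
$$W=e^{-5\Lambda}\chi U,\qquad F=-e^{-5\Lambda}(2\chi'U_s+\chi''U).$$
Then $\|F\|_{L^2(\mathcal Q)}\le C$. Since $\kappa\le C$, it suffices to show that every $\epsilon\in(0,1]$ with $\|W\|_{L^2(\Sigma)}\le\epsilon$ satisfies $\epsilon\ge\kappa r^{C\Lambda}$.

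*Step 1: comparison with a Dirichlet problem.* Let $\mathcal V$ consist of the functions in $H^1(\mathcal Q)$ whose trace vanishes on $\Gamma_0\times\mathbb R$. The eigenvalue equations give
$$\int_{\mathcal Q}\nabla W\cdot\nabla g=\int_{\mathcal Q}Fg\qquad(g\in\mathcal V).$$
Let $Z\in H_0^1(\mathcal Q)$ solve $-\Delta Z=F$. The Fourier transform in $s$ and Dirichlet regularity give $\|Z\|_{H^2(\mathcal Q)}\le C$. Also, $Z$ is harmonic for $|s|<3$. The difference $Y=W-Z\in\mathcal V$ satisfies
$$\int_{\mathcal Q}\nabla Y\cdot\nabla g=-\int_\Sigma g\,\partial_\nu Z\qquad(g\in\mathcal V).\tag{4.2}$$
Taking $g=Y$, whose trace is that of $W$, gives $\|\nabla Y\|_{L^2(\mathcal Q)}^2\le C\epsilon$. By Friedrichs' inequality,
$$\|Y\|_{H^1(\mathcal Q)}\le C\epsilon^{1/2}.\tag{4.3}$$

*Step 2: smallness of the flux of $Z$.* Extend $\nu$ to a $C^1$ vector field on $\overline\Omega$ and put $\zeta=\nu\cdot\nabla_xZ$. Then $\|\zeta\|_{H^1(\mathcal Q)}\le C$ and $\zeta=\partial_\nu Z$ on $\Sigma$. Define
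$$g=\max\{-\chi h,\ \min\{\zeta,\chi h\}\}.$$
This function belongs to $\mathcal V$, and $\|\nabla g\|_{L^2(\mathcal Q)}\le C(1+\|h\|_1)\le C\kappa^{-1/2}$. On $\Sigma$ we have $g\zeta=|\zeta|\min\{|\zeta|,\chi h\}\ge0$. Hence (4.2) and (4.3) give
$$\int_{G\times(-r,r)}\min\{|\partial_\nu Z|,1\}^2\le C_1(\epsilon/\kappa)^{1/2}.$$

*Step 3: propagation.* Define $\delta>0$ by $\theta r^n\delta^2=C_1(\epsilon/\kappa)^{1/2}$. If $\delta<1$, Chebyshev's inequality shows that $|\partial_\nu Z|\le\delta$ on a subset of $G\times(-r,r)$ of measure at least $\theta r^n$. Lemma 8.1 then gives
$$\|Z\|_{L^2(\Omega\times(-1,1))}\le C\delta^\beta,\qquad\beta=\frac c{\log(1/r)}\le1 .$$
For $\delta\ge1$ this bound is trivial. By (4.3), we also have $\|Y\|_{L^2(\mathcal Q)}\le C\min\{1,\delta^2\}\le C\delta^\beta$. Since $\cosh\ge1$,
$$e^{-5\Lambda}\le\|W\|_{L^2(\Omega\times(-1,1))}\le C\delta^\beta .$$
Thus $\delta\ge r^{C\Lambda}$, and $\epsilon=\kappa(\theta r^n\delta^2/C_1)^2\ge\kappa r^{C\Lambda}$ with a larger $C$. ∎

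We now pass from the elliptic extension to the heat flow. Transfers of this kind for the Dirichlet problem are carried out in [7, 13]. Here we need to retain the exact power of $\kappa$.

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2,*
$$\int_0^{1/\Lambda}\|B^*e^{-tA}\psi\|_\Gamma^2\,dt\ge\kappa^2r^{C\Lambda}.\tag{4.4}$$

*Proof.* Put $b_k=B^*(-A)^k\psi/(k!\Lambda^k)$. Then
$$B^*e^{-tA}\psi=\sum_{k\ge0}b_k(\Lambda t)^k,\qquad B^*U(\cdot,s)=\sum_{k\ge0}\frac{k!\,\Lambda^ks^{2k}}{(2k)!}\,b_k .$$
Since $k!/(2k)!\le1/k!$, the second sum has norm at most $e^{16\Lambda}\sup_k\|b_k\|_\Gamma$ for $|s|\le4$. So (4.1) implies $\sup_k\|b_k\|_\Gamma\ge\kappa r^{C_2\Lambda}$.

By (2.2), $\|b_k\|_\Gamma\le C\kappa\Lambda^{k+2}/k!$. For an integer $m\ge2\Lambda$ it follows that
$$\sum_{k>m}\|b_k\|_\Gamma\le C\kappa\Lambda^2(e\Lambda/m)^m .$$
Let $I$ be the integral in (4.4). Lemma 8.2(b), applied to $\sum_{k\le m}b_kt^k$, yields
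$$\kappa r^{C_2\Lambda}\le16^m(\Lambda I)^{1/2}+C\kappa\Lambda^2(16e\Lambda/m)^m .$$
Choose $m=\lceil C_3\Lambda\log(1/r)\rceil$ with $C_3\ge16e^2$. The last term is then at most $C\kappa\Lambda^2r^{C_3\Lambda}$. For large $C_3$ this is at most half of the left side, and (4.4) follows. ∎

## 5. Feedback and observer design

We keep the actuator and sensor dynamics of [10, 17], with tuning parameter $3$. The gain is chosen by the classical Gramian method; see [19].

Let Assumption 4.1 hold and put $\Lambda=\sqrt{\mu+2}$. Let $\phi_1,\dots,\phi_N$ be the modes with $\lambda_j\le\Lambda^2$, let $X_N$ be their span, and let $\Pi$ be the orthogonal projection onto $X_N$. Define
$$B_Ng=\sum_{j\le N}\langle g,\phi_j\rangle_\Gamma\,\phi_j,\qquad H=(A+\mu+3)|_{X_N},\qquad Q=\int_0^\infty e^{-tH}B_NB_N^*e^{-tH}dt .$$
Then $1\le H\le2\Lambda^2$ and $HQ+QH=B_NB_N^*$. The matrix of $Q$ is the weighted Gram matrix
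$$Q_{ij}=\frac{\langle\phi_i,\phi_j\rangle_\Gamma}{2\mu+6-\lambda_i-\lambda_j}.$$
By (2.2) and (4.4),
$$\|B_N\|\le C\kappa\Lambda^2,\qquad\kappa^2r^{C\Lambda}\le Q\le C\kappa^2\Lambda^4 .\tag{5.1}$$

The controller is
$$u=v,\qquad v_t=-3v-B_N^*Q^{-1}(H\Pi w+B_Nv).\tag{5.2}$$
The sensor dynamics are $p_t=-3p+y$, and the observer is
$$\begin{cases}\hat w_t=(\tilde A+\mu)\hat w+Bu+HQ^{-1}B_N(p-\hat p),\\ \hat p_t=-3\hat p+B^*\hat w+B_N^*Q^{-1}B_N(p-\hat p).\end{cases}\tag{5.3}$$

**Theorem 5.1.** *Let $\mu>0$, let Assumption 4.1 hold, and put $M=\kappa^{-1}r^{-C\Lambda}$, with $C$ large and depending only on $\Omega$ and $\theta$. The closed loop (1.1), (5.2) and the error system of (5.3) are well posed in $L^2(\Omega)\times L^2(\Gamma_1)$, and*
$$\|(w,v)(t)\|\le Me^{-t}\|(w,v)(0)\|,$$
$$\|(w-\hat w,p-\hat p)(t)\|\le Me^{-t}\|(w-\hat w,p-\hat p)(0)\| .$$
*In particular $\mathcal E\le M$. Replacing $w$ by $\hat w$ in (5.2) gives an exponentially stabilizing output feedback.*

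*Proof.* The closed-loop operator
$$\mathcal A=\begin{pmatrix}\tilde A+\mu&B\\-B_N^*Q^{-1}H\Pi&-3-B_N^*Q^{-1}B_N\end{pmatrix}$$
is bounded from $V\times L^2(\Gamma_1)$ to its dual, and $-\mathcal A$ satisfies Gårding's inequality. It therefore generates an analytic semigroup on $L^2(\Omega)\times L^2(\Gamma_1)$.

Take initial data of norm one and put $z=H\Pi w+B_Nv$. Since $(\Pi w)_t=(H-3)\Pi w+B_Nv$,
$$z_t=(H-3-B_NB_N^*Q^{-1})z=-Q(H+3)Q^{-1}z .$$
Thus $Q^{-1}z(t)=e^{-t(H+3)}Q^{-1}z(0)$. By (5.1),
$$\|z(t)\|\le r^{-C\Lambda}e^{-4t},\qquad\|B_N^*Q^{-1}z(t)\|_\Gamma\le\kappa^{-1}r^{-C\Lambda}e^{-4t}.$$
Equation (5.2) then gives $\|v(t)\|_\Gamma\le\kappa^{-1}r^{-C\Lambda}e^{-3t}$. A bound of the same form follows for $\Pi w=H^{-1}(z-B_Nv)$.

On the remaining modes the free semigroup has norm at most $e^{-2t}$, and
$$\|e^{t(A+\mu)}(1-\Pi)B\|\le\sqrt\kappa\sup_{\lambda>\mu+2}\sqrt{1+\lambda}\,e^{-(\lambda-\mu)t}\le C\Lambda(1+t^{-1/2})e^{-3t/2}.$$
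Duhamel's formula now yields $\|e^{t\mathcal A}\|\le Me^{-t}$. Taking $v(0)=0$ shows that $\mathcal E\le M$.

Subtracting (5.3) from the plant and sensor equations shows that $(w-\hat w,p-\hat p)$ evolves by $e^{t\mathcal A^*}$, which has the same norm as $e^{t\mathcal A}$. Finally, using $\hat w$ in (5.2) adds the forcing $B_N^*Q^{-1}H\Pi(w-\hat w)$. The result is a cascade of two exponentially stable systems with bounded coupling, which is exponentially stable. ∎

**Corollary 5.2.** *Let $\Gamma_1$ be measurable.*

*(a) If $\mu\ge\lambda_1$, then (1.1) is exponentially stabilizable, by state feedback or by output feedback, if and only if $\kappa>0$.*

*(b) If $\kappa>0$ and $\mu\ge\mu_0$, then (1.4) holds with constants depending only on $\Omega$.*

*Proof.* If $\kappa=0$, then $B=0$, and $e^{(\mu-\lambda_1)t}\phi_1$ solves (1.1) for every control. If $\kappa>0$, apply Lemma 4.1 and Theorem 5.1. The lower bound in (1.4) is Theorem 3.1. ∎

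**Remark 5.1.** Measurement noise enters the error system additively. With zero initial values of $p$, $\hat w$ and $\hat p$, the observer (5.3) therefore has noise gain at most $M$. By Remark 2.1, the least possible noise gain obeys the same two bounds (1.4) as $\mathcal E$.

## 6. Examples

Fix a $C^2$ chart $\Phi$, defined near $[0,1]^n$, that sends $\{\xi_n>0\}$ into $\Omega$ and $\{\xi_n=0\}$ into some $\Gamma(x_0,r_0)$. For $E'\subset[0,1]^{n-1}$ we write $\Phi(E')$ for $\Phi(E'\times\{0\})$.

**Proposition 6.1.** *(a) On every $\Omega$ there are control sets with arbitrarily small $\kappa>0$ such that $\mathcal E\le\kappa^{-1}e^{C\sqrt\mu}$ for all $\mu\ge1$.*

*(b) Let $\Omega$ be the unit ball and $n\ge3$. For each large $\mu\notin\{\sigma_k\}$, all sufficiently small spherical caps satisfy $\mathcal E\ge\kappa^{-c\sqrt\mu}$.*

*Proof.* (a) Divide $[0,1]^{n-1}$ into cubes of side $\varepsilon$, where $1/\varepsilon$ is a large integer. Let $\Gamma_1$ be the image of the union of the concentric closed cubes of side $\varepsilon/2$. Lemma 2.3 with $r=C\varepsilon$ gives $\kappa\le C\varepsilon$.

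Fix a smooth $\eta\ge0$ supported in $[-1/4,1/4]^n$ and equal to one on $[-1/8,1/8]^n$. Let $h$ be the sum of $\eta((\xi'-\xi_j')/\varepsilon,\xi_n/\varepsilon)$ over the centres $\xi_j'$ of the cubes. Then $h\in V$, $\|h\|_1^2\le C/\varepsilon$, and $h=1$ on a boundary set of measure at least $c$. Hence $\kappa\asymp\varepsilon$, and Assumption 4.1 holds with $r=r_0$ and $\theta$ independent of $\varepsilon$. Theorem 5.1 gives the claim.

(b) For each $\ell\ge1$ there is a Dirichlet eigenfunction of the form $f(|x|)\operatorname{Re}(x_1+ix_2)^\ell$ with eigenvalue at most $C\ell^2$. To see this, test the Rayleigh quotient with a fixed radial bump times this spherical harmonic. The normal derivative of the eigenfunction vanishes to order $\ell$ at $(0,\dots,0,1)$. Thus $d\ge c\sqrt\mu$, and (3.5) applies. ∎

Our last example locates the threshold $\kappa=0$ within a family of Cantor sets. Sets of positive measure that support no nonzero $H^{1/2}$ function are known from function theory [1] and from scattering by screens [6]. We give a direct proof for the present family.

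Let $\ell_k>0$ satisfy $\sum_{k\ge1}e^{-\ell_k/2}<1/2$. Put $\rho_k=2^{-k}e^{-\ell_k}$ and
$$E=\{t\in[0,1]:\operatorname{dist}(t,2^{-k}\mathbb Z)\ge\rho_k\text{ for all }k\ge1\}.$$
This is a compact nowhere dense subset of $(0,1)$, and $|E|\ge1-2\sum e^{-\ell_k}>0$.

**Theorem 6.2.** *Let $\Gamma_1=\Phi(E^{n-1})$ and $\mu\ge\sigma_1$. Then (1.1) is exponentially stabilizable if and only if*
$$\sum_{k\ge1}\frac{2^k}{\ell_k}<\infty .\tag{6.1}$$

*Proof.* Since $\lambda_1\le\sigma_1$, Corollary 5.2 reduces the claim to the equivalence of (6.1) and $\kappa>0$. Write $c_k=2^k/\ell_k$.

Suppose that (6.1) holds. On the upper half-plane let $\varrho$ be $2^k$ times the distance to $2^{-k}\mathbb Z\times\{0\}$. Let $\chi_k$ equal one for $\varrho\le e^{-\ell_k}$, equal zero for $\varrho\ge e^{-\ell_k/2}$, and be affine in $\log\varrho$ in between. Its Dirichlet integral over $(0,1)^2$ is $2\pi c_k$. The functions $1-\max_{k\le K}\chi_k$ are therefore bounded in $H^1((0,1)^2)$, and they decrease to some $f\in H^1$ with $0\le f\le1$.

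The trace of $f$ on the lower side vanishes off $E$. It equals one on a set of measure at least $1-2\sum e^{-\ell_k/2}>0$. Multiply $\prod_{i<n}f(\xi_i,\xi_n)$ by a smooth cutoff that is supported in $(0,1)^{n-1}\times[0,1)$ and equals one on $E^{n-1}\times\{0\}$. This gives an element of $V$ with nonzero trace, so $\kappa>0$.

Suppose now that $\sum c_k=\infty$. On $\mathbb T=\mathbb R/\mathbb Z$ let $\omega_k$ be the indicator of $\{\operatorname{dist}(t,2^{-k}\mathbb Z)<\rho_k\}$, normalized to have mean one. Its Fourier coefficient at $m\ne0$ is $\sin(2\pi m\rho_k)/(2\pi m\rho_k)$ if $m\in2^k\mathbb Z$, and zero otherwise. For $k\le l$,
$$\sum_{m\ne0}\frac{|\hat\omega_k(m)\hat\omega_l(m)|}{|m|}\le2^{1-l}\sum_{j\ge1}\frac1j\min\Big\{1,\frac{e^{\ell_k}}j\Big\}\le C2^{-l}\ell_k .$$
With $s_K=\sum_{k\le K}c_k$, it follows that
$$\Big\|\sum_{k\le K}c_k(\omega_k-1)\Big\|_{H^{-1/2}(\mathbb T)}^2\le C\sum_{k\le l\le K}c_l2^{k-l}\le Cs_K .$$
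Let $f\in H^{1/2}(\mathbb T)$ vanish off $E$. Then $|f|\in H^{1/2}(\mathbb T)$ and $\int|f|\omega_k=0$ for every $k$. Hence
$$s_K\int|f|\le Cs_K^{1/2}\|f\|_{H^{1/2}} .$$
Letting $K\to\infty$ gives $f=0$.

The trace of an element of $V$, read in the chart, lies in $H^{1/2}(\mathbb R^{n-1})$ and vanishes off $E^{n-1}$. By Plancherel's theorem, almost every slice in the first variable lies in $H^{1/2}$. These slices vanish by the preceding argument, so $\kappa=0$. ∎

**Remark 6.1.** For $\ell_k=2^kk^q+4$ with $q\ge0$, stabilization is possible exactly when $q>1$. For geometrically shrinking gaps, such as $\ell_k=k+4$, the control has no effect at all. If $n\ge3$ and $\Gamma$ is connected, then $\Gamma_0$ is open and connected in these examples, so they satisfy the hypotheses printed in [17]. The Gram matrix lemma there thus needs a further hypothesis, such as an interior point of $\Gamma_1$. By Lemmas 4.1 and 4.2, the weakest possible one is $\kappa>0$. This also separates (1.1) from the Dirichlet problems of [2, 7], where positive measure suffices.

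## 7. Conclusions

On a $C^2$ domain, the dynamic compensation scheme of [17] extends to every measurable control set with $\kappa>0$, and no controller stabilizes the unstable system when $\kappa=0$. The same number bounds the control cost and the observer noise gain from both sides. Apart from the constants, neither bound can be improved in general. For a shrinking window, the exact exponent is determined by the vanishing orders of the unstable Dirichlet modes.

We have not identified the best constants in (1.4). The sharpness of its upper bound is proved only for $n\ge3$, and Lipschitz domains are not covered.

## 8. Appendix

We use two results for solutions of $\operatorname{div}(a\nabla z)=0$ in a ball of $\mathbb R^{n+1}$, where $a$ is symmetric, uniformly elliptic and Lipschitz. Here $\mathbb B_t$ denotes the concentric ball of radius $t$.

**(LM)** [16, Theorem 5.1]. Let $z$ be a solution in $\mathbb B_1$, and let $E'\subset\mathbb B_{1/2}$ have $n$-dimensional Hausdorff content at least $m_0>0$. Then
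$$\sup_{\mathbb B_{1/2}}|\nabla z|\le C\big(\sup_{E'}|\nabla z|\big)^c\big(\sup_{\mathbb B_1}|\nabla z|\big)^{1-c}.$$
The constants depend only on $n$, $m_0$ and the ellipticity and Lipschitz constants of $a$.

**(GL)** [12]; see also [16, Section 2.3]. Let $z\ne0$ be a solution in $\mathbb B_{4R}$, with $R$ small, and put $m(t)=\sup_{\mathbb B_t}|z|$. Then, with $C$ independent of $z$,
$$\log\frac{m(2t)}{m(t)}\le C\Big(1+\log\frac{m(2R)}{m(R)}\Big),\qquad0<t\le R/2 .$$

The next lemma is a version of [5, Theorem 2.1] in which the dependence on the radius is explicit.

**Lemma 8.1.** *There is $r_0>0$, depending only on $\Omega$, with the following property. Let $Z\in H^2(\Omega\times(-3,3))$ be harmonic, vanish on $\Gamma\times(-3,3)$, and have $L^2$ norm at most one. Let $x_0\in\Gamma$ and $r\le r_0$. Suppose that $|\partial_\nu Z|\le\delta$ on a subset of $\Gamma(x_0,r)\times(-r,r)$ of measure at least $\theta r^n$. Then*
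$$\|Z\|_{L^2(\Omega\times(-1,1))}\le C\delta^{\,c/\log(1/r)},$$
*where $c$ and $C$ depend only on $\Omega$ and $\theta$.*

*Proof.* We may assume $\delta\le1$ and $Z\ne0$. Near each point of $\Gamma$ there is a $W^{2,\infty}$ chart that flattens the boundary and makes the metric block diagonal on it. In such a chart, with $s$ unchanged, the odd reflection $z$ of $Z$ solves an equation of the above type; see [4] and [5, Proposition 3.1 and Lemma 3.2].

Finitely many charts cover $\Gamma$. So there is a fixed small $R$ such that $z$ is defined on the ball $\mathbb B_{8R}$ about the image of any point of $\Gamma\times[-1,1]$. Interior regularity gives $z\in C^1$ and $|z|+|\nabla z|\le C$ on $\mathbb B_{4R}$.

Centre the balls at the image of $(x_0,0)$. On the flat boundary, $|\nabla z|\le C|\partial_\nu Z|$. The image of the given set lies in this hyperplane and in $\mathbb B_{C_4r}$, for some $C_4\ge1$, and it has $n$-dimensional content at least $c\theta r^n$. Choose $r_0$ with $2C_4r_0\le R$. Rescaling $\mathbb B_{2C_4r}$ to the unit ball preserves ellipticity and does not increase the Lipschitz constant. Since $z$ vanishes at the centre, (LM) gives $m(r)\le C\delta^c$.

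Summing (GL) over the dyadic radii between $r/2$ and $R/2$ gives
$$\log\frac{m(R)}{m(r)}\le L\Big(1+\log\frac{m(2R)}{m(R)}\Big),\qquad L=C\log(1/r).$$
As $m(2R)\le C$, we obtain
$$m(R)\le Cm(r)^{1/(1+L)}\le C\delta^{\,c/\log(1/r)}.$$

Finally, $\Omega$ is connected. Every point of $\overline\Omega\times[-1,1]$ can therefore be reached from this ball by a chain of interior balls and reflected boundary balls, whose radii and number are controlled by $\Omega$. Apply the three-ball inequality [16, (1)] along the chain. Each step multiplies the exponent by a fixed positive number, which proves the lemma. ∎

Part (a) of the last lemma is an $L^2$ inequality of Newman type; compare [3].

**Lemma 8.2.** *Let the coefficients $b_k$ belong to a real Hilbert space.*

*(a) If $y(t)=\sum_{k=1}^Nb_ke^{-\beta_kt}$ with $0<\beta_k\le\mu$, then $\|y'\|_{L^2(0,\infty)}\le2N\mu\|y\|_{L^2(0,\infty)}$.*

*(b) If $P(t)=\sum_{k=0}^mb_kt^k$, then $\max_k\|b_k\|\le16^m\|P\|_{L^2(0,1)}$.*

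*Proof.* By taking coordinates, it suffices to treat scalar coefficients.

(a) Let $D$ be differentiation on the span of the exponentials in $L^2(0,\infty)$. Since $2\langle Dy,y\rangle=-y(0)^2$, we have $D+D^*\le0$. In the orthonormal basis obtained from the distinct exponentials by the Gram–Schmidt process, $D$ is triangular with diagonal entries $-\beta_k$. Hence
$$\|D\|\le\|D\|_{\rm HS}\le\|D+D^*\|_{\rm HS}\le|\operatorname{tr}(D+D^*)|\le2N\mu .$$

(b) The shifted Legendre polynomial of degree $l$ has squared norm $1/(2l+1)$ on $(0,1)$. Its coefficients have modulus $\binom lk\binom{l+k}k\le8^l$. Expanding $P$ in these polynomials and using the Cauchy–Schwarz inequality gives
$$|b_k|\le8^m(m+1)\|P\|_{L^2(0,1)}\le16^m\|P\|_{L^2(0,1)}.\qquad∎$$

## References

[1] L. Ahlfors and A. Beurling, Conformal invariants and function-theoretic null-sets, *Acta Math.*, 83 (1950).

[2] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, *J. Eur. Math. Soc.*, 16 (2014).

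[3] P. Borwein, T. Erdélyi and J. Zhang, Müntz systems and orthogonal Müntz–Legendre polynomials, *Trans. Amer. Math. Soc.*, 342 (1994).

[4] N. Burq and I. Moyano, Propagation of smallness and control for heat equations, *J. Eur. Math. Soc.*, 25 (2023); arXiv:1912.07402.

[5] N. Burq and C. Zuily, A remark on quantitative unique continuation from subsets of the boundary of positive measure, arXiv:2110.14282.

[6] S. N. Chandler-Wilde and D. P. Hewett, Well-posed PDE and integral equation formulations for scattering by fractal screens, arXiv:1611.09539.

[7] L. Chen, H. Liu and H. Liu, Boundary spectral inequalities from measurable sets on $W^{2,\infty}$ manifolds and their applications, arXiv:2608.21039.

[8] P. Cornilleau and L. Robbiano, Carleman estimates for the Zaremba boundary condition and stabilization of waves, arXiv:1110.5164.

[9] V. Felli, B. Noris and R. Ognibene, Eigenvalues of the Laplacian with moving mixed boundary conditions: the case of disappearing Neumann region, *J. Differential Equations*, 320 (2022).

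[10] H. Feng, P.-H. Lang and J. Liu, Boundary stabilization and observation of an unstable heat equation in a general multi-dimensional domain, arXiv:2102.02492.

[11] R. R. Gadyl'shin, Ramification of a multiple eigenvalue of the Dirichlet problem for the Laplacian under singular perturbation of the boundary condition, *Math. Notes*, 52 (1992).

[12] N. Garofalo and F.-H. Lin, Monotonicity properties of variational integrals, $A_p$ weights and unique continuation, *Indiana Univ. Math. J.*, 35 (1986).

[13] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations*, 20 (1995).

[14] H. Lhachemi, I. Munteanu and C. Prieur, Boundary output feedback stabilisation for 2-D and 3-D parabolic equations, arXiv:2302.12460.

[15] K. Liu, H.-C. Zhou, Z.-J. Han and X. Peng, Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain, arXiv:2601.11948.

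[16] A. Logunov and E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, *Proc. ICM 2018*; arXiv:1711.10076.

[17] Y. Meng and H. Feng, Boundary stabilization and observation of a multi-dimensional unstable heat equation, arXiv:2203.12847.

[18] L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, *J. Differential Equations*, 204 (2004).

[19] M. Slemrod, A note on complete controllability and stabilizability for linear control systems in Hilbert space, *SIAM J. Control*, 12 (1974).

[20] R. Triggiani, Boundary feedback stabilizability of parabolic equations, *Appl. Math. Optim.*, 6 (1980).

[21] S. Xiang, Y. Xiao and C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.
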